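\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{mythm}{Theorem}
\newtheorem{mylem}{Lemma}
\newtheorem{mycol}{Corollary}
\newtheorem{mypro}{Proposition}
\theoremstyle{definition}
\newtheorem{mydef}{Definition}
\newtheorem{myprob}{Problem}
\newtheorem{myexm}{Example}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}_{\max}}
\def\eps{\varepsilon}
\def\Span{\mathrm{Span}}
\def\PH{\mathscr{H}^{\mathcal{K}}_{c,d}}

\title{\LARGE \bf A Short Proof for the Computation of Backward Reachable\\ Sets of Max-Plus Linear Systems with Disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the computation of one-step backward reachable sets for max-plus linear systems under additive disturbances. Li and Yin showed that these sets are tropical polyhedra when the target, control and disturbance sets are. Their main theorem lists generators for the intersection of a tropical cone with a pseudo half-space, the set on which a tropical inequality holds under every disturbance. We give a short, self-contained proof of this theorem. For a nonempty polyhedral disturbance set, we show that a pseudo half-space is either empty or a single ordinary tropical half-space, obtained by changing the two constant terms of the inequality. The theorem then becomes one step of the tropical double description method, and no topological argument is needed. The same argument shows that, for polyhedral target and control sets, the backward reachable set is a tropical polyhedron for an arbitrary disturbance set. The construction is effective when the disturbance set is also polyhedral. A case study illustrates the method.
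\end{abstract}

\section{Introduction}
Max-plus linear systems (MPLSs) describe the timing of discrete-event processes in which an event waits for its predecessors and then incurs a delay. They are a standard model for timed event graphs, production lines and railway networks \cite{baccelli,deschutter}.

When the timing is uncertain, two kinds of models are in use. The first assigns probability distributions to the uncertain quantities and leads to stochastic verification problems, as in \cite{soudjani}. The second only confines them to a set. For example, \cite{candido} treats interval uncertainty with difference-bound matrices. More recently, tropical polyhedra were applied to backward reachability, first without disturbances \cite{lly} and then, by Li and Yin \cite{liyin}, with additive disturbances.

The obstacle in \cite{liyin} is the quantifier ``for every disturbance''. Applied to one inequality of the target set, it produces a set called a \emph{pseudo half-space}. The main theorem \cite[Theorem~1]{liyin} states that the intersection of a cone with such a set is generated by explicit combinations of at most two generators of the cone. To prove it, Li and Yin show that a pseudo half-space is a semimodule, that it is topologically closed, and that its complement is stable under sums and finite scalings. They then use a limit argument and the tropical Minkowski--Carath\'eodory theorem. Further arguments deal with unbounded disturbance sets, the membership test and the coefficients of the combinations.

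In this paper, we remove the quantifier at the outset. A tropical inequality holds under every disturbance from a nonempty set exactly when it holds with two modified constant terms (Lemma~\ref{lem:elim}). For a nonempty polyhedral disturbance set, a pseudo half-space is therefore either empty or an ordinary half-space (Proposition~\ref{prop:half}). The theorem of Li and Yin follows, together with a formula for its coefficients (Theorem~\ref{thm:main}). We also obtain that the backward reachable set is a tropical polyhedron as soon as the target and control sets are, with no assumption on the disturbance set (Theorem~\ref{thm:reach}).

Our approach has several antecedents. Modifying each inequality by a worst-case constant parallels the support-function formula for the Pontryagin difference in classical control \cite{kg}. Discarding a term that is dominated on the other side is a familiar simplification of tropical inequalities; see, e.g., \cite{gk,fm}. The intersection step for an ordinary half-space is due to Allamigeon, Gaubert and Goubault \cite{agg10,agg13}, following Butkovi\v{c} and Heged\"us \cite{bh84}. Li and Yin themselves write a pseudo half-space as an intersection of half-spaces, one for each generator of a bounded disturbance set \cite[Section~VI]{liyin}. This gives polyhedrality, but it calls for one intersection step per generator and so does not directly give their two-term combinations. Finally, Briec and Horvath proved that a closed tropically convex set with convex complement is a half-space \cite{briec}; see also \cite{kns}. Together with the structural results of \cite{liyin}, this points to the qualitative part of Proposition~\ref{prop:half}. Our contribution is the explicit elimination formula, which makes both that classification and those structural results unnecessary. Every result that we use is proved below.

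\section{Preliminary}
This section fixes the notation and recalls two known facts, with short proofs.

\subsection{The Max-Plus Algebra $\R$}
Let $\eps=-\infty$ and $\R=\mathbb{R}\cup\{\eps\}$, with $s\oplus t=\max(s,t)$ and $s\otimes t=s+t$. On $\R^N$, the sum $\oplus$ and the order $\le$ are componentwise, and $\lambda\cdot x$ has coordinates $\lambda+x_i$. We write $\eps_N=(\eps,\dots,\eps)$ and
\[
(a|x)=\max_i\,(a_i+x_i),\quad (A\otimes x)_i=\max_j\,(A_{ij}+x_j).
\]
Thus $(a|x\oplus y)=(a|x)\oplus(a|y)$ and $(a|\lambda\cdot x)=\lambda+(a|x)$. The supremum of the empty set is $\eps$. For $V\subseteq\R^N$, the set \emph{generated} by $V$, denoted by $\Span(V)$, consists of $\eps_N$ and all finite sums $\bigoplus_j\lambda_j\cdot v^j$ with $\lambda_j\in\R$ and $v^j\in V$.

\subsection{Tropical Half-Spaces, Cones and Polyhedra}
We use the terminology of \cite{liyin}. The solution set of one inequality $(a|x)\le(b|x)$ is a \emph{tropical half-space}, and that of finitely many is a \emph{tropical cone}. A \emph{tropical polyhedron} is a set
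\[
\{x\in\R^n\mid (0,x)\in\mathscr{C}\},
\]
where $\mathscr{C}\subseteq\R^{n+1}$ is a tropical cone. In other words, its inequalities may have constant terms, which are the coefficients of the first coordinate. It may be empty. We call a list of inequalities an $\mathcal{M}$-form, and a finite generating set of $\mathscr{C}$ a $\mathcal{V}$-form.

The first fact is the step of the tropical double description method \cite[Theorem~4.1]{agg10}.

\begin{mylem}\label{lem:dd}
Let $V\subseteq\R^N$ and $\mathscr{H}=\{x\mid(a|x)\le(b|x)\}$. For $v\in\mathscr{H}$ and $w\notin\mathscr{H}$, the largest $\lambda\in\R$ with $v\oplus\lambda\cdot w\in\mathscr{H}$ exists and equals
\[
\rho(v,w)=(b|v)-(a|w).
\]
Moreover, $\Span(V)\cap\mathscr{H}$ is generated by $V\cap\mathscr{H}$ and the vectors $v\oplus\rho(v,w)\cdot w$ with $v\in V\cap\mathscr{H}$, $w\in V\setminus\mathscr{H}$.
\end{mylem}
\begin{proof}
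Since $(a|v)\le(b|v)$ and $(a|w)>(b|w)$, the number $(a|w)$ is finite, and $v\oplus\lambda\cdot w\in\mathscr{H}$ if and only if $\lambda+(a|w)\le(b|v)$. This proves the first claim. Hence the listed vectors and their combinations lie in $\Span(V)\cap\mathscr{H}$.

Conversely, let $x=\bigoplus_j\lambda_j\cdot v^j\in\mathscr{H}$ be a nonempty sum with $v^j\in V$ and finite $\lambda_j$. Choose a term $k$ that attains $(b|x)$. For every $j$,
\[
\lambda_j+(a|v^j)\le(a|x)\le(b|x)=\lambda_k+(b|v^k).
\]
Taking $j=k$ gives $v^k\in\mathscr{H}$. If $v^j\notin\mathscr{H}$, the same inequality shows that $\rho=\rho(v^k,v^j)$ is finite and $\lambda_j-\rho\le\lambda_k$. So the sum is unchanged when each such term $\lambda_j\cdot v^j$ is replaced by $(\lambda_j-\rho)\cdot(v^k\oplus\rho\cdot v^j)$.
\end{proof}

The second fact is the tropical Minkowski--Weyl theorem; see \cite{gk}. The proof uses the usual residuation test for membership in a span \cite{butkovic}.

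\begin{mylem}\label{lem:mw}
A subset of $\R^N$ is a tropical cone if and only if it is generated by a finite set. Each of the two forms can be computed from the other.
\end{mylem}
\begin{proof}
Given inequalities, start from the unit vectors, which generate $\R^N$, and apply Lemma~\ref{lem:dd} once per inequality. Conversely, let $g^1,\dots,g^r\neq\eps_N$ be given. The largest $\lambda$ with $\lambda\cdot g^j\le x$ is $\min_{k\in I_j}(x_k-g^j_k)$, where $I_j=\{k\mid g^j_k\ne\eps\}$. Hence $x$ lies in their span if and only if
\[
x_i\le\max_j\,\min_{k\in I_j}\,(g^j_i-g^j_k+x_k)\quad\text{for all } i.
\]
This is the finite system $x_i\le\max_j\,(g^j_i-g^j_{k_j}+x_{k_j})$, indexed by $i$ and $(k_1,\dots,k_r)\in I_1\times\dots\times I_r$.
\end{proof}

\section{Problem Formulation}
Following \cite{liyin}, consider the system
\begin{equation}\label{eq:system}
x^{(k)}=A\otimes x^{(k-1)}\oplus B\otimes u^{(k)}\oplus C\otimes w^{(k)},
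\end{equation}
with state in $\R^n$, control in $\mathcal{U}\subseteq\R^m$, disturbance in $\mathcal{W}\subseteq\R^q$, and matrices of matching sizes over $\R$. The \emph{backward reachable set} of a target $E\subseteq\R^n$ is
\[
\Upsilon(E)=\left\{x\in\R^n\ \middle|\
\begin{aligned}
&\exists u\in\mathcal{U}\ \ \forall w\in\mathcal{W}:\\
&A\otimes x\oplus B\otimes u\oplus C\otimes w\in E
\end{aligned}\right\}.
\]
By definition, $\Upsilon=A^{-1}\circ\gamma_{\mathcal{U}}\circ\phi_{\mathcal{W}}$, where
\begin{align*}
A^{-1}(Z)&=\{x\mid A\otimes x\in Z\},\\
\gamma_{\mathcal{U}}(Z)&=\{x\mid \exists u\in\mathcal{U}:\ x\oplus B\otimes u\in Z\},\\
\phi_{\mathcal{W}}(Z)&=\{x\mid \forall w\in\mathcal{W}:\ x\oplus C\otimes w\in Z\}.
\end{align*}

\begin{myprob}[\bf Backward Reachability \cite{liyin}]\label{prob}
For tropical polyhedra $E$, $\mathcal{U}$ and $\mathcal{W}$, show that $\Upsilon(E)$ is a tropical polyhedron and compute it.
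\end{myprob}

Section~\ref{sec:easy} handles $A^{-1}$ and $\gamma_{\mathcal{U}}$. Section~\ref{sec:phi} eliminates the quantifier in $\phi_{\mathcal{W}}$ and proves the main theorem. Section~\ref{sec:method} assembles the solution of Problem~\ref{prob}, and Section~\ref{sec:case} applies it to an example.

\section{Computation for the Operators $A^{-1}$ and $\gamma_{\mathcal{U}}$}\label{sec:easy}
These two operators require only substitution and projection. As in \cite[Section~IV]{liyin}, we project a cone by truncating its generators.

\begin{mycol}\label{cor:easy}
If $Z$ and $\mathcal{U}$ are tropical polyhedra, then so are $A^{-1}(Z)$ and $\gamma_{\mathcal{U}}(Z)$, and both can be computed.
\end{mycol}
\begin{proof}
Substituting $A\otimes x$ into the inequalities of $Z$ gives an $\mathcal{M}$-form of $A^{-1}(Z)$. Likewise, the conditions $u\in\mathcal{U}$ and $x\oplus B\otimes u\in Z$ say that $(0,x,u)$ lies in an explicit tropical cone. Compute generators of this cone by Lemma~\ref{lem:dd} and delete their last $m$ coordinates. The resulting vectors generate its projection $\mathscr{C}$, which is a tropical cone by Lemma~\ref{lem:mw}, and $\gamma_{\mathcal{U}}(Z)=\{x\mid(0,x)\in\mathscr{C}\}$.
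\end{proof}

\section{Computation for $\phi_{\mathcal{W}}$}\label{sec:phi}
Since $\phi_{\mathcal{W}}$ commutes with intersections, we can work with one inequality at a time. Throughout this section, $c,d\in\R^{n+1}$ are fixed.

\subsection{Elimination Step}
Call a vector $y$ \emph{violating} if $(c|y)>(d|y)$. For a nonempty set $Y\subseteq\R^{n+1}$, define
\begin{equation}\label{eq:ab}
\begin{aligned}
\alpha(Y)&=\sup\{(c|y)\mid y\in Y \text{ is violating}\},\\
\beta(Y)&=\inf\{(d|y)\mid y\in Y\}.
\end{aligned}
\end{equation}
Here $\alpha(Y)\in\R\cup\{+\infty\}$ and $\beta(Y)\in\R$. The next lemma is the key to the paper: the set $Y$ affects the inequality only through these two numbers.

\begin{mylem}\label{lem:elim}
Let $Y\subseteq\R^{n+1}$ be nonempty and $x\in\R^{n+1}$. Then $(c|x\oplus y)\le(d|x\oplus y)$ holds for all $y\in Y$ if and only if
\[
(c|x)\oplus\alpha(Y)\le(d|x)\oplus\beta(Y).
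\]
\end{mylem}
\begin{proof}
The first condition says that, for all $y\in Y$,
\[
(c|x)\le(d|x)\oplus(d|y)\quad\text{and}\quad(c|y)\le(d|x)\oplus(d|y).
\]
The left inequalities together say that $(c|x)\le(d|x)\oplus\beta(Y)$. The right inequality is automatic unless $y$ is violating, in which case it reads $(c|y)\le(d|x)$. So the right inequalities together say that $\alpha(Y)\le(d|x)$. This is equivalent to $\alpha(Y)\le(d|x)\oplus\beta(Y)$, because $\alpha(Y)=\eps$ if no $y\in Y$ is violating, and $\beta(Y)<\alpha(Y)$ otherwise.
\end{proof}

\subsection{A Pseudo Half-Space as a Single Half-Space}
In homogeneous coordinates, the disturbances form a slice of a tropical cone $\mathcal{K}\subseteq\R^{n+1}$. For $t\in\R$, write $\mathcal{K}_t=\{y\in\mathcal{K}\mid y_1=t\}$. The slice $\mathcal{K}_0$ represents the disturbance set.

\begin{mydef}[\bf Pseudo Half-Space \cite{liyin}]\label{def:pseudo}
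For a tropical cone $\mathcal{K}$ with $\mathcal{K}_0\neq\emptyset$, let
\[
\PH=\{x\mid \forall y\in\mathcal{K}_{x_1}:\ (c|x\oplus y)\le(d|x\oplus y)\}.
\]
\end{mydef}

The condition $\mathcal{K}_0\ne\emptyset$ is implicit in \cite{liyin}; see Remark~\ref{rem:scope}. Take a finite generating set of $\mathcal{K}$ and rescale it into the form $G_0\cup G_\eps$, where the vectors of $G_0$ have first coordinate $0$ and those of $G_\eps$ have first coordinate $\eps$. These are the points and the rays of the disturbance set, and $G_0\ne\emptyset$. Define $a,b\in\R^{n+1}$ by
\begin{equation}\label{eq:newrow}
\begin{aligned}
a&=(c_1\oplus\alpha(G_0),\,c_2,\dots,c_{n+1}),\\
b&=(d_1\oplus\beta(G_0),\,d_2,\dots,d_{n+1}).
\end{aligned}
\end{equation}

\begin{mypro}\label{prop:half}
If some vector of $G_\eps$ is violating, then $\PH=\emptyset$. Otherwise,
\[
\PH=\{x\in\R^{n+1}\mid(a|x)\le(b|x)\}.
\]
\end{mypro}
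\begin{proof}
The slice $\mathcal{K}_t$ consists of the sums $y=\bigoplus_g\lambda_g\cdot g$ over $G_0\cup G_\eps$ with $\max_{g\in G_0}\lambda_g=t$. In particular, it contains $t\cdot G_0\neq\emptyset$. By Lemma~\ref{lem:elim} with $Y=\mathcal{K}_{x_1}$, it suffices to show that, for all $t\in\R$, we have $\alpha(\mathcal{K}_t)=+\infty$ in the first case, and
\[
\alpha(\mathcal{K}_t)=t+\alpha(G_0),\qquad \beta(\mathcal{K}_t)=t+\beta(G_0)
\]
in the second.

If $g\in G_\eps$ is violating and $y\in\mathcal{K}_t$, then $y\oplus\mu\cdot g\in\mathcal{K}_t$ is violating for all large $\mu$, and its product with $c$ is at least $\mu+(c|g)$. Thus $\alpha(\mathcal{K}_t)=+\infty$.

Now suppose that no vector of $G_\eps$ is violating. Every $y\in\mathcal{K}_t$ dominates a vector of $t\cdot G_0$, which gives the formula for $\beta$. If $y$ is violating, then so is a term $\lambda_g\cdot g$ that attains $(c|y)$, since $(d|\lambda_g\cdot g)\le(d|y)$. This $g$ is violating and so lies in $G_0$. Therefore $(c|y)\le t+\alpha(G_0)$. Unless this bound is $\eps$, a violating vector of $t\cdot G_0$ attains it. This gives the formula for $\alpha$.
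\end{proof}

\subsection{Induction Step for the Generating Set}
We can now prove \cite[Theorem~1]{liyin}. If $\PH$ is empty, which Proposition~\ref{prop:half} detects, there is nothing to generate.

\begin{mythm}\label{thm:main}
Let $\mathscr{C}=\Span(V)$ with $V\subseteq\R^{n+1}$, and let $\PH$ be a nonempty pseudo half-space, where $\mathcal{K}$ is a tropical cone with $\mathcal{K}_0\ne\emptyset$. Then $\mathscr{C}\cap\PH$ is generated by $V\cap\PH$ together with
\[
\left\{v\oplus\rho\cdot w\ \middle|\
\begin{aligned}
&v\in V\cap\PH,\quad w\in V\setminus\PH,\\
&\rho=\max\{\lambda\mid v\oplus\lambda\cdot w\in\PH\}
\end{aligned}\right\}.
\]
Each maximum exists, and $\rho=(b|v)-(a|w)$ with $a,b$ as in \eqref{eq:newrow}.
\end{mythm}
\begin{proof}
By Proposition~\ref{prop:half}, $\PH$ is the half-space defined by $(a|x)\le(b|x)$. Apply Lemma~\ref{lem:dd}.
\end{proof}

\begin{remark}[\bf Scope of the Theorem]\label{rem:scope}
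The proof in \cite{liyin} rests on a closedness lemma for cones generated by $(0,e_1),\dots,(0,e_M)$ with $M\ge1$. This is the case $G_\eps=\emptyset$, in which both nonemptiness hypotheses hold automatically. Theorem~\ref{thm:main} also allows rays, and it does not require $V$ to be finite or $\mathscr{C}$ to be closed. The condition $\mathcal{K}_0\ne\emptyset$ cannot be dropped. For $\mathcal{K}=\{\eps_2\}$, $c=w=(\eps,0)$, $d=\eps_2$ and $v=(0,\eps)$, the defining condition of $\PH$ fails at $w$ but holds vacuously at every $v\oplus\lambda\cdot w$, so $\rho$ would not exist.
\end{remark}

\begin{myexm}\label{ex:one}
Take the data of \cite[Examples~2 and~3]{liyin}: $c=(\eps,\eps,0)$, $d=(\eps,1,\eps)$, $G_\eps=\emptyset$ and
\[
G_0=\{(0,1,1),\ (0,3,1),\ (0,1,3)\}.
\]
The pairs $((c|g),(d|g))$ are $(1,2)$, $(1,4)$ and $(3,2)$. Only the last generator is violating, so $\alpha(G_0)=3$ and $\beta(G_0)=2$. Thus $a=(3,\eps,0)$ and $b=(2,1,\eps)$. For $v=(0,3,1)$ we have $(a|v)=3\le4=(b|v)$, and for $w=(0,1,2)$ we have $(a|w)=3>2=(b|w)$. Hence $v\in\PH$, $w\notin\PH$ and $\rho=4-3=1$.
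\end{myexm}

\section{Computation Method for $\Upsilon$}\label{sec:method}
We return to system \eqref{eq:system} and write the target set as
\begin{equation}\label{eq:target}
E=\{x\mid (c^i|(0,x))\le(d^i|(0,x)),\ i=1,\dots,p\}.
\end{equation}
Let $Y=\{(0,C\otimes w)\mid w\in\mathcal{W}\}$. When $\mathcal{W}\ne\emptyset$, let $\alpha_i,\beta_i$ be the numbers \eqref{eq:ab} for the set $Y$ and the pair $(c^i,d^i)$.

\begin{mythm}\label{thm:reach}
Let $E$ be the tropical polyhedron \eqref{eq:target}, let $\mathcal{U}$ be a tropical polyhedron, and let $\mathcal{W}\subseteq\R^q$ be arbitrary.
\begin{enumerate}
\item If $\mathcal{W}\ne\emptyset$, then $\phi_{\mathcal{W}}(E)$ is the solution set of
\begin{equation}\label{eq:tight}
(c^i|(0,x))\oplus\alpha_i\le(d^i|(0,x))\oplus\beta_i
\end{equation}
for $i=1,\dots,p$. It is empty if some $\alpha_i=+\infty$.
\item The set $\Upsilon(E)$ is a tropical polyhedron.
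\item If $\mathcal{W}$ is also a tropical polyhedron, then both forms of $\Upsilon(E)$ can be computed by finitely many additions, subtractions and comparisons.
\end{enumerate}
\end{mythm}
\begin{proof}
Since $(0,x\oplus C\otimes w)=(0,x)\oplus(0,C\otimes w)$, part~1 is Lemma~\ref{lem:elim} applied to each inequality. If $\mathcal{W}=\emptyset$, then $\phi_{\mathcal{W}}(E)=\R^n$. In all cases $\phi_{\mathcal{W}}(E)$ is a tropical polyhedron, and part~2 follows from Corollary~\ref{cor:easy}.

For part~3, apply the map $(t,w)\mapsto(t,C\otimes w)$ to a $\mathcal{V}$-form of $\mathcal{W}$. This gives finitely many generators of a cone $\mathcal{K}$ with $\mathcal{K}_0=Y$. If all have first coordinate $\eps$, then $\mathcal{W}=\emptyset$. Otherwise,
\[
\phi_{\mathcal{W}}(E)=\Big\{x\ \Big|\ (0,x)\in\bigcap_{i=1}^p\mathscr{H}^{\mathcal{K}}_{c^i,d^i}\Big\},
\]
and Proposition~\ref{prop:half} either shows that this set is empty or gives its $\mathcal{M}$-form. Corollary~\ref{cor:easy} and Lemma~\ref{lem:mw} complete the computation.
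\end{proof}

\begin{remark}[\bf Cost of the Disturbance]
Given $M$ generators of $\mathcal{K}$, an $\mathcal{M}$-form of $\phi_{\mathcal{W}}(E)$ takes $O(pMn)$ operations. It has $p$ inequalities, whereas the description in \cite[Section~VI]{liyin} has $pM$ for a bounded disturbance set. When no pseudo half-space is empty, a $\mathcal{V}$-form follows from $p$ applications of Theorem~\ref{thm:main}, starting from the unit vectors. We claim no polynomial bound for this conversion or for the projection in Corollary~\ref{cor:easy}.
\end{remark}

\section{Case Study}\label{sec:case}
We consider the system of \cite[Section~VII]{liyin}, in which
\[
A=\begin{bmatrix}2&3\\5&1\end{bmatrix},\qquad
B=\begin{bmatrix}\eps\\0\end{bmatrix},\qquad \mathcal{U}=\R,
\]
$C$ is the max-plus identity, and $\mathcal{W}$ has the $\mathcal{V}$-form $G_0$ of Example~\ref{ex:one}. The target is
\[
S=\{x\in\R^2\mid x_2\le x_1+1,\ \ x_1-1\le x_2\}.
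\]

For the first inequality, Example~\ref{ex:one} gives $(\alpha_1,\beta_1)=(3,2)$. For the second, the two sides take the values $(0,1)$, $(2,1)$ and $(0,3)$ on $G_0$, so $(\alpha_2,\beta_2)=(2,1)$. System \eqref{eq:tight} reads
\[
x_2\oplus3\le(x_1+1)\oplus2,\qquad (x_1-1)\oplus2\le x_2\oplus1.
\]
Hence $\phi_{\mathcal{W}}(S)=\{x\in S\mid x_1\ge2,\ x_2\ge2\}$.

The control can raise the second coordinate by any amount and leaves the first unchanged. Therefore
\[
\gamma_{\mathcal{U}}(\phi_{\mathcal{W}}(S))=\{z\mid z_1\ge2,\ z_2\le z_1+1\},
\]
and $u=z_1$ is a suitable control on this set. Finally, put $z=A\otimes x$. The condition $z_2\le z_1+1$ becomes
\[
\max(x_1+5,\,x_2+1)\le\max(x_1+3,\,x_2+4),
\]
that is, $x_1+1\le x_2$. In that case $z_1=x_2+3$, and we obtain
\[
\Upsilon(S)=\{x\in\R^2\mid \max(x_1+1,\,-1)\le x_2\}.
\]

The set $\phi_{\mathcal{W}}(S)$ agrees with the one found in \cite{liyin}, but $\Upsilon(S)$ differs from the bounded set reported there. That set contains $(0,\eps)$, from which the disturbance $(1,1)$ leads to $(2,\,5\oplus u)\notin S$ for every $u$. The discrepancy concerns only the last steps of the example and does not affect the theorem.

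\section{Conclusion}
We gave a short proof of the generating-set theorem of Li and Yin by showing that, for a nonempty polyhedral disturbance set, a nonempty pseudo half-space is an ordinary tropical half-space. Additive disturbances change only the constant terms of the target inequalities, unless they make them infeasible. Consequently, for polyhedral target and control sets, the one-step backward reachable set is a tropical polyhedron for every disturbance set. The argument uses the fact that the disturbance enters as a separate summand, and it does not address uncertainty in the matrices $A$ and $B$.

\end{document}
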